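# Separators, Bit Length, and the Fill of Sparse Approximate Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of low precision sparse approximate inverse (SPAI) preconditioners let the preconditioner fill in until a residual tolerance is met. The standard a priori estimates of this fill grow with the condition number, and so say little about the systems for which iterative refinement is intended.

We ask how many nonzeros per column of $M$ are needed for $\|I-AM\|_F\le\varepsilon\sqrt n$ when the sparse nonsingular matrix $A$ may be arbitrarily ill conditioned. For real entries on a given graph, we show that the worst-case squared residual with $s$ nonzeros per column equals, up to a factor of the maximum degree, the size of a smallest separator leaving components of at most $s$ vertices. The fill is therefore bounded on grids and can be proportional to $n$ on expanders. For $b$-bit integer entries and at most $q$ nonzeros per row and column, the fill is bounded independently of dimension and conditioning on every pattern. For fixed $q\ge4$ and locally tree-like patterns, its worst case is $2^{\Theta(b/\varepsilon^4)}$ when $b\ge3$ and $\varepsilon\le1/6$. For general patterns our upper bound is doubly exponential. All residuals are evaluated in exact arithmetic.

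## 1. Introduction

Let $A$ be a sparse nonsingular $n\times n$ matrix. An SPAI preconditioner is a sparse matrix $M$ chosen to make $\|I-AM\|_F$ small. The costs of constructing, storing, and applying it are all governed by its number of nonzeros.

Carson and Khan [6] studied the construction of $M$ in a low precision $u_f$ for use in GMRES-based iterative refinement. They derive a condition relating $u_f$, the tolerance $\varepsilon$, and the conditioning of $A$ under which the construction terminates. Up to a factor of two and a transposition, the result satisfies

$$\|I-AM\|_F\le\varepsilon\sqrt n, \tag{1.1}$$

and this is the inequality that enters their analysis of refinement. They allow $M$ to become dense if necessary. The actual fill, and its relation to precision, is examined experimentally.

We ask when the dense case can really occur. *If nothing is assumed about the conditioning of $A$, how much fill can (1.1) force, and does the answer depend on the precision in which $A$ is stored?*

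Table 1 summarizes the answer. With unlimited precision, the worst case is determined by the separators of the graph of $A$ (Theorem 3.2). For example, one fixed pattern with $\lceil4/\varepsilon^2\rceil^2$ entries per column achieves (1.1) for every nonsingular five-point matrix, including indefinite and nonsymmetric ones. On expanders, no bound independent of $n$ exists for small $\varepsilon$.

Limiting the bit length of the entries removes this obstruction on every pattern with boundedly many nonzeros per row and column (Theorem 3.5). For locally tree-like patterns, which include random sparse patterns, we determine the worst-case fill up to a constant in the exponent (Theorems 3.7 and 4.1). For arbitrary patterns a gap remains.

**Table 1.** Worst-case number of nonzeros per column needed for (1.1), over nonsingular matrices of unrestricted condition number. Here $\varepsilon$ is small, $n$ is large, and degrees are bounded. In the last two rows, $b\ge3$ and $q\ge4$ is fixed.

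| Pattern | Entries | Nonzeros per column |
|---|---|---|
| half-bandwidth $w$ | real | at most $\lceil2w/\varepsilon^2\rceil$ |
| $d$-dimensional grid, $d$ fixed | real | $\Theta(\varepsilon^{-2d})$ |
| expander | real | more than $n/2$ |
| locally tree-like (Section 3.3) | $b$-bit integers | $2^{\Theta(b/\varepsilon^4)}$ |
| arbitrary | $b$-bit integers | between $2^{\Omega(b/\varepsilon^4)}$ and $2^{2^{O(b/\varepsilon^2)}}$ |

Section 2 gives background. Section 3 proves the separator characterization and the upper bounds, including a guarantee for the adaptive algorithm of Grote and Huckle on $b$-bit matrices. Section 4 gives the lower bound for $b$-bit matrices, and a real banded matrix on which the adaptive algorithm builds a pattern of quadratic size. Section 5 lists open problems.

## 2. Background and related work

### 2.1. Notation

The $k$th columns of $A$, $M$, and $I$ are $a_k$, $m_k$, and $e_k$. An unmarked norm is the 2-norm. We treat right preconditioners; left preconditioners follow by transposition. For $J\subseteq\{1,\dots,n\}$, put

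$$r_k(J)=\min_{\operatorname{supp}m\subseteq J}\|e_k-Am\|,\qquad \operatorname{res}_s(A)=\sum_{k=1}^n\min_{|J|\le s}r_k(J)^2 .$$

Thus $\operatorname{res}_s(A)$ is the least value of $\|I-AM\|_F^2$ with at most $s$ nonzeros per column. We write $\operatorname{fill}(A,\varepsilon)$ for the least $s$ with $\operatorname{res}_s(A)\le\varepsilon^2n$, where $0<\varepsilon<1$. Both quantities are invariant under column scaling.

For a graph $G$ on $\{1,\dots,n\}$, let $\mathcal A(G)$ be the set of nonsingular real matrices with $a_{ij}=0$ whenever $i$ and $j$ are distinct and nonadjacent. For a vertex set $J$, let $\partial J$ be the set of its neighbors outside $J$, and let $\bar J=J\cup\partial J$. An *$s$-separator* is a vertex set whose removal leaves components of at most $s$ vertices. Its least possible size is $\operatorname{sep}_s(G)$.

For integers $q\ge2$ and $b\ge1$, let $\mathcal Z(q,b)$ be the set of nonsingular integer matrices, of any order, with $|a_{ij}|\le2^b$ and at most $q$ nonzeros per row and column. After scaling, this covers nonsingular matrices stored in any fixed floating point format, with $b$ accounting for both the significand and the exponent range. For example, finite half precision numbers are multiples of $2^{-24}$ of modulus below $2^{16}$, so $b=40$ suffices.

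### 2.2. Sparse approximate inverse preconditioners

The algorithm of Grote and Huckle [11] builds each column separately. Starting from $J=\{k\}$, it solves the least squares problem on $J$ and forms $r=e_k-Am_k$. It stops if $\|r\|\le\varepsilon$ or if $J$ has been enlarged $\alpha$ times.

Otherwise, the *candidates* are the columns outside $J$ that have a nonzero in row $k$ or in a nonzero row of $A(:,J)$. For each candidate it computes

$$g_j=\frac{(a_j^Tr)^2}{\|a_j\|^2},\qquad \rho_j=(\|r\|^2-g_j)^{1/2}. \tag{2.1}$$

A candidate is *acceptable* if $\rho_j$ is at most the mean of these values. Up to $\beta\ge1$ acceptable candidates with the smallest $\rho_j$ are added to $J$. Our statements about the algorithm concern this rule in exact arithmetic. The variant in [6] restricts the denominator of $g_j$ to the current rows.

The algorithm aims at the tolerance in every column, whereas (1.1) asks for it in mean square. Some such relaxation is necessary. Let $A$ be bidiagonal with diagonal $1$ and subdiagonal $-2$. The vector $y=(1,\tfrac12,\dots,2^{1-j},0,\dots,0)^T$ is orthogonal to every column except the $j$th. Hence $r_1(J)^2\ge\|y\|^{-2}>3/4$ whenever $J$ omits some index $j$. On the other hand, (1.1) with $\varepsilon\sqrt\theta$ in place of $\varepsilon$ gives the columnwise tolerance in all but $\theta n$ columns.

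### 2.3. Related work

The classical explanation for the existence of sparse approximate inverses is the decay of the entries of $A^{-1}$, proved by Demko, Moss, and Smith [8] and extended by Benzi and Razouk [3]. For general nonsingular matrices, this approach gives patterns of graph radius proportional to $\kappa_2(A)$.

Huckle [13] and Chow [7] propose a priori patterns. Jia and Kang [14] bound the fill of an adaptive method in terms of its number of loops. The recent survey [5] presents the precision constraint of [6]. We know of no earlier bounds on the fill needed for (1.1) that are uniform over all nonsingular matrices with a given pattern or bit length.

Several of our tools come from other fields.

- Lemma 3.1 is a dimension count of the kind used for amenable groups; see [9]. Generic entries on an expanding pattern are used in a related way by Bartholdi [2].
- Lemma 3.4 is Lück's determinant argument [16], and Theorem 3.5 is a short consequence of it.
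- The elimination in Lemma 3.6 is the variance recursion of Gaussian belief propagation [17]. We use it to obtain a telescoping bound on the total residual.
- Corollary 3.8 uses the standard analysis of orthogonal greedy approximation [1].
- Theorem 4.1 uses geometrically growing chains, related to those of Grabowski [10], and a lower bound for a wide matrix acting on sparse vectors. The closest work on such bounds is by Guruswami, Manohar, and Mosheiff [12], who study random biregular matrices.

## 3. Analysis of the fill

### 3.1. Arbitrary real entries

Individual least squares residuals depend on the entries of $A$, but certain sums of them do not.

**Lemma 3.1.** *For every $A\in\mathcal A(G)$ and every vertex set $J$,*
$$\sum_{k\in\bar J}r_k(J)^2=|\partial J|.$$

*Proof.* Let $P$ be the orthogonal projector onto the range of $A(:,J)$. It has trace $|J|$ and vanishes outside the rows and columns in $\bar J$. Since $r_k(J)^2=1-P_{kk}$, the sum is $|\bar J|-|J|$. ∎

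**Theorem 3.2.** *Let $G$ have maximum degree $\Delta$ and let $s\ge1$ be an integer. Then*
$$\operatorname{sep}_s(G)\le\sup_{A\in\mathcal A(G)}\operatorname{res}_s(A)\le\Delta\operatorname{sep}_s(G).$$
*The upper bound holds with a pattern for $M$ that depends only on $G$ and $s$.*

*Proof.* Let $X$ be a smallest $s$-separator, and let $C_1,C_2,\dots$ be the components it leaves. Each vertex of $X$ has a neighbor outside $X$, since otherwise it could be dropped from $X$. Hence the sets $\bar C_i$ cover all vertices. Give column $k$ the pattern $C_i$ for some $i$ with $k\in\bar C_i$. By Lemma 3.1,
$$\|I-AM\|_F^2\le\sum_i|\partial C_i|\le\Delta|X|.$$

For the lower bound, let $|J|\le s$. The set $(X\setminus\bar J)\cup\partial J$ is also an $s$-separator, because each component it leaves lies in $J$ or in some $C_i$. Minimality of $X$ gives $|X\cap\bar J|\le|\partial J|$, that is,
$$|\bar J\setminus X|\ge|J|\qquad\text{whenever }|J|\le s.$$
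By Hall's theorem, any set of at most $s$ columns can be matched to distinct rows outside $X$ through positions permitted by $G$.

Let $A_0$ have algebraically independent entries in all permitted positions. A square submatrix containing a perfect matching then has nonzero determinant. Thus $A_0$ is nonsingular, and $A_0(X^c,J)$ has full column rank whenever $|J|\le s$. Let $\sigma>0$ be a lower bound on the smallest singular values of these finitely many submatrices.

Form $A_\delta\in\mathcal A(G)$ by multiplying the rows in $X$ by $\delta>0$. Let $k\in X$, and let $m$ have at most $s$ nonzeros and satisfy $\|e_k-A_\delta m\|\le1$. The rows outside $X$ give $\|m\|\le1/\sigma$. Row $k$ then gives
$$\|e_k-A_\delta m\|\ge1-\delta\|A_0\|/\sigma .$$
Summing the squares over $k\in X$ and letting $\delta\to0$ proves the lower bound. ∎

In the worst case, then, choosing the pattern with full knowledge of the entries improves the squared residual by at most a factor $\Delta$ over choosing it from the graph alone.

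**Corollary 3.3.** *Let $A$ be nonsingular.*

1. *If $A$ has half-bandwidth $w\ge1$, then $\operatorname{fill}(A,\varepsilon)\le\lceil2w/\varepsilon^2\rceil$.*
2. *If $A\in\mathcal A(G)$ with $G$ planar of maximum degree $\Delta\ge1$, then $\operatorname{fill}(A,\varepsilon)=O(\Delta^2/\varepsilon^4)$.*
3. *If $A\in\mathcal A(G)$ with $G$ a cubic $d$-dimensional grid, then $\operatorname{fill}(A,\varepsilon)\le\lceil2d/\varepsilon^2\rceil^d$. For fixed $d$, small $\varepsilon$, and sufficiently large grids, the order $\varepsilon^{-2d}$ is attained.*
4. *Suppose that $G$ has maximum degree $\Delta$ and $|\partial C|\ge\varphi|C|$ whenever $|C|\le n/2$. If $\varepsilon^2<\varphi/(\Delta+\varphi)$, then some matrix in $\mathcal A(G)$ has fill greater than $n/2$.*

*Proof.* Intervals of length $\ell$ in a band have total boundary at most $2wn/\ell$. Boxes of side $\ell$ in a grid have total boundary at most $2dn/\ell$. Lemma 3.1 gives the upper bounds in parts 1 and 3. Part 2 follows from Theorem 3.2 and the bound $\operatorname{sep}_s(G)=O(n/\sqrt s)$ for planar graphs [15].

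Suppose that $|\partial C|\ge\varphi|C|$ whenever $|C|\le s$. Summing over the components left by an $s$-separator $X$ gives $\varphi(n-|X|)\le\Delta|X|$, so $\operatorname{sep}_s(G)\ge\varphi n/(\Delta+\varphi)$. Theorem 3.2 now gives part 4.

In the grid, $|\partial C|\ge c_d|C|^{1-1/d}$ for $|C|\le n/2$, with $c_d>0$ [4]. For $s\le n/2$ we may therefore take $\varphi=c_ds^{-1/d}$, which completes part 3. ∎

### 3.2. Entries of bounded bit length

The matrices $A_\delta$ use an unbounded range of magnitudes. We now exclude this. For $A\in\mathcal Z(q,b)$, define

$$h=\ln(q2^b),\qquad B=e^{-h}A,\qquad \tau=e^{-8h/\varepsilon^2},\qquad T=\lceil\tau^{-2}\rceil. \tag{3.1}$$

Let $\sigma_1,\dots,\sigma_n$ be the singular values of $B$. They lie in $(0,1]$, since $\|A\|^2\le\|A\|_1\|A\|_\infty\le e^{2h}$. Also $\tau\le\varepsilon^2/(8h)\le\varepsilon^2/4$.

**Lemma 3.4** (cf. [16]). *At most $\varepsilon^2n/4$ of the numbers $\sigma_i^2$ are smaller than $\tau$.*

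*Proof.* Since $|\det A|\ge1$, we have $\sum_i\ln(1/\sigma_i^2)\le2hn$. Every term is nonnegative, and a term with $\sigma_i^2<\tau$ exceeds $8h/\varepsilon^2$. ∎

**Theorem 3.5.** *Every $A\in\mathcal Z(q,b)$ satisfies $\operatorname{fill}(A,\varepsilon)\le q^{2T}$.*

*Proof.* Let $M=B^T\sum_{j<T}(I-BB^T)^j$. Each column has at most $\sum_{j<T}q^{2j+1}\le q^{2T}$ nonzeros. The matrix $I-BM$ is the $T$th power of $I-BB^T$, so
$$\|I-BM\|_F^2=\sum_i(1-\sigma_i^2)^{2T}.$$
A term with $\sigma_i^2\ge\tau$ is at most $e^{-2/\tau}\le\tau$. By Lemma 3.4, the sum is at most $\varepsilon^2n/2$. ∎

This bound is independent of $n$ and $\kappa_2(A)$. It is doubly exponential because the degree of the polynomial is exponential in $h/\varepsilon^2$.

### 3.3. Locally tree-like patterns

When short cycles are rare, local least squares problems need an exponentially smaller radius.

Partition the rows into *groups* of one or two rows. Let $\Gamma$ be the bipartite graph on groups and columns in which $v\sim j$ if column $j$ has a nonzero in group $v$. With singleton groups, this is the usual bipartite graph of the matrix.

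Call a column *$R$-good* if the vertices within distance $2R+1$ of it induce a tree. Every column is $R$-good if $\Gamma$ has girth greater than $4R+2$.

**Lemma 3.6.** *Let $B$ be any real $n\times n$ matrix with singular values $\sigma_i\le1$. Let $\lambda>0$, let $R\ge1$ be an integer, and suppose that all but $z$ columns are $R$-good. Then there is a matrix $M$ with*
$$\|I-BM\|_F^2\le z+\sum_i\frac{\lambda}{\sigma_i^2+\lambda}+\frac nR\ln\Big(1+\frac1\lambda\Big). \tag{3.2}$$
*Each column $m_k$ has norm at most $\lambda^{-1/2}$ and is supported within distance $2R-1$ of the group containing row $k$.*

*Proof.* The quadratic form $F(x)=\|Bx\|^2+\lambda\|x\|^2$ has one term $\|B(v,:)x\|^2$ for each group $v$ and one term $\lambda x_i^2$ for each column $i$. The *cost* of a set of vertices of $\Gamma$ is the sum of its terms.

*Step 1: minimization around a column.* For a good column $j$ and $0\le t\le R$, let $D_j^t$ be the minimum of $F(x)$ over vectors with $x_j=1$ that are supported within distance $2t$ of $j$. Then
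$$1+\lambda\ge D_j^0\ge D_j^1\ge\dots\ge D_j^R\ge\frac1{[(B^TB+\lambda I)^{-1}]_{jj}}\ge\lambda. \tag{3.3}$$
The fraction is the minimum with no restriction on the support.

Deleting $j$ from its tree leaves one branch for each group $v\sim j$. Let $c_{vj}^t\ge0$ be the least cost of that branch under the same constraints on $x$. The branches share only the variable $x_j$, so
$$D_j^t=\lambda+\sum_{v\sim j}c_{vj}^t . \tag{3.4}$$
Each $c_{vj}^t$ is nonincreasing in $t$.

*Step 2: minimization around a group.* Fix $0\le t<R$. For a group $v$, let $J$ be the set of columns within distance $2t+1$ of $v$, and put $H=B(:,J)^TB(:,J)+\lambda I$. For $k\in v$, let $m_k$ attain
$$f_k=\min_{\operatorname{supp}m\subseteq J}\big(\|e_k-Bm\|^2+\lambda\|m\|^2\big)=1-B(k,J)H^{-1}B(k,J)^T .$$
Since $f_k\le1$, we have $\|m_k\|\le\lambda^{-1/2}$. Put $\ell_v=\sum_{k\in v}(1-f_k)\ge0$.

Suppose that $v$ has a good neighbor. Then the vertices within distance $2t+2$ of $v$ induce a tree. Deleting $v$ leaves one branch for each column $i\sim v$. Let $p_i\ge\lambda$ be the least cost of this branch subject to $x_i=1$ and $\operatorname{supp}x\subseteq J$.

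Eliminating the variables not adjacent to $v$ shows that the Schur complement of $H$ on the neighbors of $v$ is
$$Q=B_v^TB_v+\operatorname{diag}(p_i),$$
where $B_v$ consists of the rows in $v$ and the columns adjacent to $v$. Therefore
$$\ell_v=\operatorname{tr}(Q^{-1}B_v^TB_v)=\sum_{i\sim v}\big(1-p_i[Q^{-1}]_{ii}\big). \tag{3.5}$$
Every summand is nonnegative, because $Q\succeq\operatorname{diag}(p_i)$.

*Step 3: comparison.* Let $j\sim v$ be good. The branch at $j$ seen from $v$ consists of $j$ and its other branches, with variables up to distance $2t$ from $j$. Hence
$$p_j=D_j^t-c_{vj}^t .$$
The remaining variables in $J$ are those of the branch at $v$ seen from $j$, up to distance $2t+2$ from $j$. Hence
$$\frac1{[Q^{-1}]_{jj}}=\min_{x_j=1}x^TQx=p_j+c_{vj}^{t+1}.$$
The summand for $j$ in (3.5) is thus
$$\frac{c_{vj}^{t+1}}{p_j+c_{vj}^{t+1}}\ge\frac{c_{vj}^{t+1}}{D_j^t}.$$

We sum over all groups and use (3.4) to obtain
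$$\sum_kf_k=n-\sum_v\ell_v\le n-\sum_{j\text{ good}}\frac{D_j^{t+1}-\lambda}{D_j^t}\le z+\sum_{j\text{ good}}\Big(\frac\lambda{D_j^t}+\ln\frac{D_j^t}{D_j^{t+1}}\Big).$$
The last step uses $1-y\le\ln(1/y)$.

By (3.3), the terms $\lambda/D_j^t$ sum to at most $\lambda\operatorname{tr}(B^TB+\lambda I)^{-1}$, which is the middle term of (3.2). Averaged over $t=0,\dots,R-1$, the logarithms telescope to at most $R^{-1}\ln(1+1/\lambda)$ per column. Since $\|I-BM\|_F^2\le\sum_kf_k$, some value of $t$ gives (3.2). ∎

**Theorem 3.7.** *Let $A\in\mathcal Z(q,b)$ and $R=\lceil68h/\varepsilon^4\rceil$. Suppose that, for some grouping of the rows, all but $\varepsilon^2n/4$ columns are $R$-good. Then*
$$\operatorname{fill}(A,\varepsilon)\le(2q^2)^R .$$

*Proof.* Apply Lemma 3.6 to $B=e^{-h}A$ with $\lambda=\tau^2$. If $\sigma_i^2\ge\tau$, then $\lambda/(\sigma_i^2+\lambda)\le\tau$. By Lemma 3.4, the middle term of (3.2) is at most $\varepsilon^2n/2$. Since $\ln(1+1/\lambda)\le17h/\varepsilon^2$, the last term is at most $\varepsilon^2n/4$.

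A group has at most $2q$ neighbors and a column has at most $q$. Each column of $M$ therefore has at most $\sum_{t<R}2q(2q^2)^t\le(2q^2)^R$ nonzeros. ∎

The hypothesis of Theorem 3.7 is what we mean by *locally tree-like*. In a union of $q$ independent random permutation patterns, the expected number of cycles of any fixed length is bounded as $n\to\infty$. For fixed $q$, $b$, and $\varepsilon$, the theorem then applies with probability tending to one, simultaneously to all matrices of $\mathcal Z(q,b)$ on that pattern.

Lemma 3.6 also improves on decay estimates for real entries. Take $B=A/\|A\|$ and $\lambda=\varepsilon^2/(2\kappa_2(A)^2)$. Then (1.1) holds with
$$R=\big\lceil4\varepsilon^{-2}\ln\big(1+2\kappa_2(A)^2/\varepsilon^2\big)\big\rceil,$$
provided all but $\varepsilon^2n/4$ columns are $R$-good. This radius is logarithmic in the condition number.

### 3.4. The adaptive algorithm

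The bit length bounds carry over to the algorithm of Section 2.2.

**Corollary 3.8.** *Let $A\in\mathcal Z(q,b)$. Let $s$ be the bound of Theorem 3.5, or that of Theorem 3.7 when its hypothesis holds. With $\alpha=\lceil4sT^2/\varepsilon^2\rceil$, the algorithm returns a matrix $M$ with at most $1+\alpha\beta$ nonzeros per column and $\|I-AM\|_F\le\varepsilon\sqrt{2n}$.*

*Proof.* The algorithm is invariant under scaling, so we may replace $A$ by $B$. Both constructions above give a matrix $M^*$ satisfying (1.1) whose columns have at most $s$ nonzeros and norm at most $T$. Fix $k$, and put $w=e_k-Bm_k^*$ and $K=T\sqrt s\ge\|m_k^*\|_1$.

Let $r$ be the current residual, $g=\max_jg_j$, and $d=\|r\|^2-\|w\|^2$. The columns of $B$ have norm at most one, so
$$\|r\|^2=r^Te_k=r^Tw+r^TBm_k^*\le\tfrac12\big(\|r\|^2+\|w\|^2\big)+K\sqrt g .$$
If $d>0$, then $g\ge d^2/(4K^2)$. An index attaining $g$ is added, so $d$ decreases by at least $g$. While $d$ remains positive, $1/d$ therefore increases by at least $1/(4K^2)$ per step.

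After $\alpha$ steps, $d\le4K^2/\alpha\le\varepsilon^2$. Whichever stopping test is met, $\|r\|^2\le\|w\|^2+\varepsilon^2$. Summing over $k$ proves the claim. ∎

For fixed $q$ and $\beta$, the adaptive algorithm thus also needs only $2^{O(b/\varepsilon^4)}$ nonzeros per column on locally tree-like patterns.

## 4. Worst-case examples

### 4.1. Matrices with exponential fill

We now show that the dependence of the exponent in Theorem 3.7 on both $b$ and $\varepsilon$ is correct.

**Theorem 4.1.** *Let $b\ge3$ and $0<\varepsilon\le1/6$. There are matrices $A\in\mathcal Z(4,b)$, with row groupings for which $\Gamma$ has arbitrarily large girth, such that*
$$\operatorname{fill}(A,\varepsilon)>2^{\,b/(180\varepsilon^4)}.$$

The construction has two parts, each of length $L\approx\varepsilon^{-2}$. A chain forces one entry of $m_k$ to have size $2^{bL}$. A network of rotations then allows this entry to be cancelled only at a cost of $2^{\Omega(L)}$ in support for each bit of accuracy.

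*Proof.* Put
$$L=\lfloor1/(4\varepsilon^2)\rfloor\ge9,\qquad \gamma=\frac8{L-1}\le1,\qquad s=\lfloor2^{bL/\gamma}\rfloor .$$

*Step 1: the matrix.* Start with the directed cycle on $0,\dots,L-1$, with every arc doubled. This multigraph has finite covers of arbitrarily large undirected girth, because its fundamental group is free and hence residually finite. Choose a cover $\Lambda$ of girth greater than $s$. It has the same number $N$ of vertices at each *level* $0,\dots,L-1$. Each vertex has two incoming and two outgoing arcs.

We describe the rows of $A$ as linear forms, with one variable for each arc. At a given vertex, denote the incoming variables by $x_1,x_2$ and the outgoing ones by $y_1,y_2$. A vertex of nonzero level contributes the two rows
$$5y_1-3x_1-4x_2,\qquad 5y_2+4x_1-3x_2, \tag{4.1}$$
which form one group. A vertex of level zero contributes the row
$$y_1+2(y_2+x_1+x_2). \tag{4.2}$$
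It also contributes new variables $z_1,\dots,z_L$ and, with $z_0=y_2$, the *chain rows*
$$z_{i-1}-2^bz_i\quad(1\le i\le L),\qquad z_L. \tag{4.3}$$
The rows (4.2) and (4.3) are singleton groups.

There are $n=3NL$ rows and the same number of variables. Every row and column has at most four nonzeros, all of modulus at most $2^b$. The graph $\Gamma$ is a subdivision of $\Lambda$ with pendant paths, so its girth is twice that of $\Lambda$.

To see that $A$ is nonsingular, consider a null vector modulo 2. Rows (4.2) and (4.3) force all chain variables, and all variables leaving level zero, to vanish. Rows (4.1) become $y_1=x_1$ and $y_2=x_2$, so the remaining variables vanish as well. Hence $\det A$ is odd.

*Step 2: sparse vectors in the network.* Let $m$ have at most $s$ nonzeros. For a vertex $u$ of $\Lambda$, let $w_u$ be the part of $Am$ in the rows (4.1) or (4.2) at $u$. We claim that every arc $e$ satisfies
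$$m_e^2\le25L\,s^\gamma\sum_u\|w_u\|^2. \tag{4.4}$$

By the choice of girth, the arcs with $m_e\ne0$ form a forest. For such an arc and an endpoint $u$, delete $e$ from the forest and consider the component containing $u$. Let $\nu(e,u)$ be one plus its number of arcs, and let $W(e,u)$ be the sum of $\|w_{u'}\|^2$ over its vertices $u'$. If $m_e=0$, set $\nu(e,u)=W(e,u)=0$.

If $u$ has level $\ell$, put $d(e,u)=\ell$ when $u$ is the tail of $e$, and $d(e,u)=(L-\ell)\bmod L$ when $u$ is the head. This counts the vertices of nonzero level met on continuing from $e$ through $u$ until level zero is reached. Define
$$\omega=(16/25)^\gamma,\qquad K_d=d+24L\,\omega^d\quad(0\le d<L).$$
We prove by induction on $\nu=\nu(e,u)$ that
$$m_e^2\le K_{d(e,u)}\,\nu^\gamma\,W(e,u). \tag{4.5}$$
The case $\nu=0$ is trivial.

For $\nu\ge1$, let $e_i$ denote other arcs at $u$, and let $\nu_i,W_i$ be their values at the endpoints different from $u$. The corresponding components are disjoint, so
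$$\sum_i\nu_i<\nu,\qquad \|w_u\|^2+\sum_iW_i\le W(e,u).$$

Suppose first that $d=d(e,u)\ge1$. By (4.1), the outgoing pair at $u$ is a rotation of the incoming pair, up to the error $w_u/5$. Hence, for a suitable ordering of the two arcs $e_1,e_2$ on the opposite side of $u$,
$$|m_e|\le\|w_u\|+\tfrac35|m_{e_1}|+\tfrac45|m_{e_2}| .$$
Both arcs have index $d-1$ at their far endpoints. The induction hypothesis and the Cauchy–Schwarz inequality give
$$m_e^2\le\Big(1+K_{d-1}\big(\tfrac9{25}\nu_1^\gamma+\tfrac{16}{25}\nu_2^\gamma\big)\Big)W(e,u).$$
By concavity,
$$\tfrac9{25}\nu_1^\gamma+\tfrac{16}{25}\nu_2^\gamma\le\Big(\frac{9\nu_1+16\nu_2}{25}\Big)^\gamma\le\omega\nu^\gamma .$$
Since $1\le\nu^\gamma$ and $1+\omega K_{d-1}\le K_d$, inequality (4.5) follows.

Suppose next that $d=0$. By (4.2), $|m_e|\le\|w_u\|+2\sum_{i=1}^3|m_{e_i}|$. All three other arcs have index $L-1$ at their far endpoints. The same argument gives
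$$m_e^2\le(1+12K_{L-1})\,\nu^\gamma\,W(e,u).$$
Now $\omega^{L-1}=(16/25)^8<1/24$. Thus $K_{L-1}\le2L-1$ and $1+12K_{L-1}\le24L=K_0$. This proves (4.5). Since $K_d\le25L$ and $\nu\le s$, it also proves (4.4).

*Step 3: the residual.* Let $k$ be the last row of one of the $N$ chains, and put $r=Am-e_k$. Write $z_0,\dots,z_L$ for the entries of $m$ along this chain, and $\xi_1,\dots,\xi_{L+1}$ for the entries of $r$ in its rows. Then $\xi_i=z_{i-1}-2^bz_i$ for $i\le L$, and $\xi_{L+1}=z_L-1$. Eliminating $z_1,\dots,z_L$ gives
$$1=2^{-bL}z_0-\sum_{i=1}^{L+1}2^{-b(L+1-i)}\xi_i .$$

The vectors $w_u$ are parts of $r$ disjoint from the chain rows. We apply (4.4) to $z_0$, use $s^\gamma\le2^{bL}$, and apply the Cauchy–Schwarz inequality to obtain
$$1\le\Big(25L\,2^{-bL}+\sum_{j\ge0}4^{-bj}\Big)\|r\|^2 .$$
The factor in parentheses is at most $25L\,8^{-L}+64/63<4/3$. Hence $\|r\|^2>3/4$.

This holds for $N$ different values of $k$, so
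$$\operatorname{res}_s(A)>\frac{3N}4=\frac n{4L}\ge\varepsilon^2n .$$
Thus $\operatorname{fill}(A,\varepsilon)\ge s+1>2^{bL(L-1)/8}$. Finally, $L\ge9$ gives
$$\frac{L(L-1)}8\ge0.09\,(L+1)^2>\frac{0.09}{16\,\varepsilon^4}>\frac1{180\,\varepsilon^4}. \qquad ∎$$

For $b\le15$, these matrices are exactly representable in half precision. Their order is very large. They limit what a bound independent of $n$ can promise, and are not meant as practical test problems.

### 4.2. A banded matrix on which adaptivity fails

Unlike the bit length bounds, the separator bound does not carry over to the adaptive algorithm.

**Proposition 4.2.** *For every $n=3N$ there is a nonsingular real matrix of half-bandwidth at most 3, with nonzero diagonal, that has the following property. For $\varepsilon\le1/2$, any $\beta\ge1$, and unlimited $\alpha$, the algorithm of Section 2.2 builds index sets of total size greater than $n^2/18$.*

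*Proof.* Index rows and columns lexicographically by $(i,1),(i,2),(i,3)$ for $1\le i\le N$. Put $\eta=1/n$, $\delta=1/n^3$, and $e_{N+1,3}=0$. Define
$$a_{i,1}=e_{i,1}+e_{i,2}+\eta e_{i,3},\qquad a_{i,2}=a_{i,1}+\delta e_{i,2},\qquad a_{i,3}=e_{i,3}-e_{i+1,3}.$$
The matrix is block triangular with determinant $\delta^N$.

Consider column $k=(i,2)$. Suppose that the current index set is
$$J=\{(i,2)\}\cup\{(j,3):j_0\le j<j_1\},\qquad j_0\le i\le j_1\le N,$$
as it is initially with $j_0=j_1=i$. Put $\nu=j_1-j_0+1$. The columns of the third kind in $J$ span the vectors on rows $(j_0,3),\dots,(j_1,3)$ whose entries sum to zero. The least squares residual is therefore
$$r=e_{i,2}-\mu\big(e_{i,1}+(1+\delta)e_{i,2}\big)-c\sum_{j=j_0}^{j_1}e_{j,3},$$
where
$$\mu=\frac{1+\delta}{1+(1+\delta)^2+\eta^2/\nu},\qquad c=\frac{\mu\eta}\nu .$$
The denominator of $\mu$ is at most 3. Hence $c\ge\eta/n$ and $\|r\|^2=1-(1+\delta)\mu\ge1/3$, so the algorithm does not stop.

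In (2.1), the candidate $(j_1,3)$ has gain $g^*\ge c^2/2$. A candidate $a$ of the first or second kind has $\|a\|^2\ge2$ and $|a^Tr|\le\max(\eta c,\delta)=\eta c$. Its gain is therefore at most $\eta^2g^*$.

For every candidate,
$$\frac{g_j}{2\|r\|}\le\|r\|-\rho_j\le\frac{g_j}{\|r\|}.$$
The mean of $\|r\|-\rho_j$ is thus at least $g^*/(2n\|r\|)$. Since $\eta^2<1/(2n)$, only candidates of the third kind are acceptable. These are $(j_1,3)$ and, if it exists, $(j_0-1,3)$.

The set $J$ therefore keeps its form until $(N,3)$ is added, at which point $|J|\ge N-i+2$. Summing over $i$ gives more than $N^2/2=n^2/18$. ∎

The columns of $A^{-1}$ considered in this proof have only two nonzeros each, since $e_{i,2}=(a_{i,2}-a_{i,1})/\delta$. By Corollary 3.3, a fixed block pattern with $\lceil6/\varepsilon^2\rceil$ entries per column satisfies (1.1) for the whole matrix.

## 5. Conclusions and future work

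The fill needed for the mean square tolerance (1.1) can be bounded without reference to conditioning in two ways. For arbitrary real entries, separators determine the worst-case residual up to a factor of the maximum degree, and a pattern chosen from the graph alone achieves the upper bound. For entries of bounded bit length, every pattern with boundedly many nonzeros per row and column has bounded fill. On locally tree-like patterns the worst case is $2^{\Theta(b/\varepsilon^4)}$, for fixed $q\ge4$, $b\ge3$, and $\varepsilon\le1/6$.

We have not determined the growth rate for arbitrary patterns with $b$-bit entries. The proof of Lemma 3.6 needs the eliminated variables to contribute a diagonal matrix to $Q$, and this fails in the presence of short cycles. Whether a singly exponential bound holds in general remains open.

Our lower bounds are invariant under the column scaling used in [6], but we have not analyzed optimal row scaling. Finally, (1.1) alone does not make $AM$ well conditioned, or even nonsingular, so our results do not bound GMRES iteration counts. Experiments are needed to learn whether starting the adaptive algorithm from a separator pattern helps in practice.
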